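# Time Associative Bandits under Dynamic Attacks: Optimal Regret in Calendar Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent attackers change their tools and their effort over time, so a schedule of security updates that works today may fail tomorrow. Zheng, Shroff and Mohapatra modeled the timing of updates as a time associative bandit, in which each arm is a defense period and uses up that much time. Their analysis needs a fixed attack distribution. We study dynamic attacks, allowing arbitrary bounded losses that vary arbitrarily with calendar time. Each decision then also determines which attacker the defender meets next, and general methods for such stateful problems give regret of order $T^{2/3}$.

We show that, against periodic defense with a random phase, this state costs only logarithmic factors. For periods on a clock grid in a fixed range, and side observations with independence number $\alpha$, our policy has regret $\tilde O(\sqrt{\alpha T})$ with high probability, and this rate is optimal. For a continuum of periods, the minimax regret is $\tilde\Theta(\sqrt T)$ when attacks are free and $\tilde\Theta(T^{2/3})$ when they have a hidden cost. No continuity, convexity, mixing or variation bound is assumed.

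## Introduction

Key rotation, password changes and virtual machine refreshes all remove an intruder whom the defender may not have noticed. Each update has a cost, and the right interval between updates depends on how quickly the intruder returns. That speed is seldom constant. It changes with working hours, with the release of exploits, and with the start and end of campaigns.

The FlipIt game (van Dijk et al. 2013) is the standard model of this trade-off, and its basic defense is periodic play with a random phase. Zheng, Shroff and Mohapatra (2017) showed how to learn the period from censored feedback when attack times are i.i.d. For a continuum of periods they obtained regret $O(T^{2/3})$ under a Lipschitz condition. They identified *dynamic attacks*, whose type varies arbitrarily with time, as the harder case, and did not analyze it.

Dynamic attacks raise a difficulty that ordinary adversarial bandits do not have. Two schedules reset at different times, so they meet different attackers. A learner sees the environment only at its own reset times, and these depend on what it saw before. Its observations may therefore give a biased picture of the calendar.

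The learner can remove this bias by freezing its strategy for a block of length $W$ and drawing a fresh phase. This costs $T/W$ in total. The observations within a block can be perfectly correlated, so the estimation error is of order $\sqrt{TW}$. Balancing the two terms gives $T^{2/3}$. We show that this barrier can be removed.

Our contributions are as follows. The rates are stated for a fixed ratio between the longest and the shortest period.

- We give a policy for adversarial time associative bandits with side observations. Its regret is $\tilde O(\sqrt{\alpha T})$ for periods on a clock grid and $\tilde O(\sqrt{KT})$ for any $K$ real periods. The bounds hold for the realized loss with high probability, and they extend to benchmarks whose period changes (Theorem 1).
- For a continuum of periods and any increasing damage function, we obtain regret $\tilde O(\sqrt T)$ against dynamic attacks. With hidden dynamic attack costs we obtain $\tilde O(T^{2/3})$ (Theorem 2).
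- These rates are optimal already for i.i.d. attacks (Theorem 3). The random phase in the benchmark is essential: competing with two prescribed phases of one period costs $\tilde\Omega(T^{2/3})$ (Theorem 4).

The main idea is that correlated observations can be turned into profit. In half of the blocks, the defender tries a period once and bets that the outcome will repeat. We design the bet so that its expected gain cancels the correlation term in the variance of the estimates. To make the bet cheap, we construct an exploration schedule whose pair correlation is almost invariant under shifts by the periods in use.

The attacker may react to every reset, but the way its type distribution varies with calendar time is fixed before play. We do not optimize logarithmic factors, running time, or the dependence on the ratio of periods.

## Related Work

Time associative bandits were introduced by György et al. (2007). Their work, that of Zheng, Shroff and Mohapatra (2017), and later work on time allocation (Boursier et al. 2021) and block replacement (Ganesaraman and Kulkarni 2026) assume stationary distributions. Oakley and Oprea (2019) apply reinforcement learning to FlipIt against renewal opponents. Mannor and Shimkin (2008) study adversarial games with variable stage durations and show that no-regret play can be impossible. Their benchmark is computed from the opponent's empirical play over stages. Ours is the loss that another schedule would actually have incurred on the same calendar.

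Our objective is thus a policy regret. Mini-batching (Arora, Dekel and Tewari 2012), applied with a fresh phase in each batch, gives $T^{2/3}$ for finitely many periods and $T^{3/4}$ for a continuum with costly attacks. For deterministic Markov decision processes with adversarial losses and bandit feedback, $T^{2/3}$ is optimal in general (Dekel and Hazan 2013; Dekel et al. 2014). Square-root bounds are known under uniform mixing (Neu et al. 2014) or full information (Chandrasekaran and Tewari 2021). Neither holds here. Our rate matches that of stateless bandits with feedback graphs (Mannor and Shamir 2011; Alon et al. 2015).

Several of our tools have precedents.

- The weight update combines fixed share (Herbster and Warmuth 1998) with a second-order rule in the style of Cesa-Bianchi, Mansour and Stoltz (2007).
- The bet uses the win-stay, lose-shift rule of Robbins (1952). Profiting from an imbalanced sequence is a theme of Kapralov and Panigrahy (2011).
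- Resampling with a loss-dependent probability appears in Geulen, Vöcking and Winkler (2010) and Feige, Koren and Tennenholtz (2014).
- Lemma 3 combines the entropy method for random walks (Erschler and Karlsson 2010; Benjamini et al. 2015) with discrete subordination (Bendikov and Saloff-Coste 2012).

## Model

Time is measured in units of the shortest period. Periods lie in $[1,R]$ with $R\ge2$, and the horizon $T\ge3$ is an integer. The defender resets at times $0=\tau_1<\tau_2<\cdots$, and round $t$ has period $x_t=\tau_{t+1}-\tau_t$.

Before play, an adversary fixes a type distribution $F_\tau$ for every time $\tau$. We require only measurability. In round $t$, a hidden type $\theta_t\sim F_{\tau_t}$ is drawn independently of the past and of $x_t$. The defender loses $l(x_t,\theta_t)\in[0,1]$ and observes this loss when the round ends. Its total loss is
$$Y=\sum_{t:\ \tau_t<T}l(x_t,\theta_t).$$

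Define the mean loss and the loss rate by
$$\ell(\tau,x)=\mathbb E_{\theta\sim F_\tau}\,l(x,\theta),\qquad r_x(\tau)=\ell(\tau,x)/x .$$
Periodic defense with period $x$ and a uniform phase has expected loss $\int_0^Tr_x(\tau)\,d\tau$. Given a set $X\subseteq[1,R]$ of benchmark periods and an integer $1\le S\le T$, the regret is
$$\mathrm{Reg}_S=Y-\inf_{x(\cdot)}\int_0^Tr_{x(\tau)}(\tau)\,d\tau .$$
The infimum is over step functions with values in $X$ and at most $S$ pieces. The defender itself may use any period in $[1,R]$.

For $S=1$, the benchmark is at least as good as every stationary random schedule with periods in $X$ that ignores feedback. Indeed, the expected loss of such a schedule is an average of the numbers $\int_0^Tr_x$. If $F_\tau$ is constant, $\mathbb E\,\mathrm{Reg}_1$ is, up to $O(R)$, the regret of Zheng, Shroff and Mohapatra over the rounds that start before $T$.

**Side observations:** For finite $X$, a known directed graph on $X$ with all self-loops describes the feedback. If $y\to x$, playing $y$ also reveals $l(x,\theta_t)$. We write $K=|X|$, and $\alpha$ for the independence number of the graph.

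**Free and costly attacks:** In the key reset game, a type is an attack time $a\in[0,\infty]$, and
$$l(x,a)=c_d+f[(x-a)^+].$$
Here $f$ is nondecreasing with values in $[0,1]$ and $f(0)=0$. We divide by $1+c_d$ to normalize. The defender learns $a$ if $a<x$, so each period reveals the loss of all shorter periods.

For costly attacks, the type also contains a threshold $x_0$, and the attack occurs only if $x>x_0$. The loss is then $c_d+\mathbb I(x>x_0)f[(x-a)^+]$, and side observations are no longer guaranteed. In both games the loss is nondecreasing in $x$.

## Optimal Timing Algorithms

We first treat a finite set of periods with arbitrary losses, then a continuum, and then lower bounds. Constants in $O(\cdot)$ are absolute.

### Discrete Defense Periods

Set $d=1$ if all periods in $X$ are multiples of $1/M$ for some integer $M\le T$, and $d=K$ otherwise. We assume $R\le T$, since our bounds are trivial otherwise. For a large absolute constant $C_0$ and an integer block length $W\in[6R,T]$, let
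$$\Gamma=C_0\big(Rd\log^4T+\alpha\log T\log(KT)\big),$$
$$H=\sum_{k=1}^T\frac1k,\qquad\kappa=\frac1{2W},\qquad\eta=\frac1{64\Gamma W}.$$

Consider a block $I=[s,s+W)$. Its *core* is $I^\circ=[s+3R,s+W)$, of length $W'=W-3R$. A round belongs to the block in which it starts, so a block has at most $W$ rounds. During the block the defender holds a distribution $p$ on $X$. We write $\bar r=\sum_xp(x)r_x$ and $L(x)=\int_{I^\circ}r_x$.

**Tracks and plans:** A *track* is a two-sided sequence of times with consecutive gaps in $[1,R]$. A *plan* partitions $I$ into finitely many intervals and assigns a track to each.

At a reset at time $\tau$, the defender consults the track of the interval containing $\tau$. If $\tau$ is on this track, it plays until the next point of the track. Otherwise it plays a *steering round*. Let $\tau'$ be the first track point at or after $\tau+1$. The steering period is $\tau'-\tau$ if this is at most $R$, and $1$ otherwise.

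Since $\tau'-\tau<R+1$ and $R\ge2$, each interval contains at most two steering rounds. Moreover, every track round that starts in its interval, at least $3R$ after the left endpoint, is played. Losses are nonnegative, so the expected loss of a plan is at most the expected sum of $\ell$ over the scheduled track rounds, plus twice the expected number of intervals. The same holds on any initial part of the block.

A *random periodic track* has a period drawn from $p$ and a uniform phase. The sum of $\ell$ over its rounds starting in a set $J$ has expectation $\int_J\bar r$.

**The survey:** This plan uses a single track, built on an auxiliary line. Take a Poisson process of *bursts* $(u,k,x)\in\mathbb R\times\{1,\dots,T\}\times X$ with intensity
$$\frac{p(x)}{Hk^2x}\,du .$$
A burst puts the mark $x$ at each of $u,u+1,\dots,u+k-1$. Add one further burst, equal to $(-i,k,x)$ with probability $p(x)/(Hk^2)$, where $0\le i<k$.

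Reading all marks from left to right gives a sequence of periods. Place this sequence on the calendar so that the round of the mark at $0$ starts at $s-v$, where $v$ is uniform between $0$ and that round's period.

Rounds that come from bursts with $k=1$ are called *samples*. Put
$$\rho=\sum_x\frac{p(x)}{Hx}\ge\frac1{RH},\qquad q(x)=\frac{p(x)}{H\rho x},\qquad Q(x)=\sum_{y\to x}q(y).$$
Writing $y_e$ and $\theta_e$ for the period and type of a sample $e$, the survey produces the estimate
$$\hat L(x)=\sum_{e\text{ starting in }I^\circ}\psi_x(e),\qquad\psi_x(e)=\frac{\mathbb I(y_e\to x)\,l(x,\theta_e)}{\rho\,x\,Q(x)} .$$

Let $\mu_u$ be the law of the sum of the marks that the Poisson process puts in $(0,u)$. Define
$$G=\int_0^\infty\mu_u\,du,\qquad\nu=q*G,$$
$$m_x=\sum_{v\le W}|\nu(v)-\nu(v-x)|,\qquad c_x(t)=\frac{\nu((t-x,t])}{x}.$$
The measure $\nu$ does not depend on the attacker. It is carried by nonempty sums of elements of $X$, so it has finitely many atoms in any bounded interval. Lemma 2 shows that it is the pair correlation of the samples.

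**The bet:** Draw a random periodic track as the *background*. Independently draw $\tau$ uniformly from $I^\circ$ and $x\sim p$. Assign the track $\tau+x\mathbb Z$ to $[\tau-3R,\tau]$, so that a *probe* round of period $x$ is played at $\tau$.

If the probe has loss $l$, then with probability $l/x$ draw a fresh $z\sim p$, and otherwise keep $z=x$. Thus
$$\mathbb P(z\mid\tau)=p(z)\big(1-r_z(\tau)+\bar r(\tau)\big)\le2p(z).\tag{1}$$

We now schedule a round of period $z$ at each time $\sigma$ with probability
$$w(\sigma)=\frac{\nu(\sigma-\tau)\,\mathbb I(\sigma\in I)}{\Gamma z},$$
using few changes of track. For each level $h>0$, split $\{w>h\}$ into maximal progressions with step $z$, called *runs*. The weight of a run is the measure of the set of levels at which it occurs. The runs containing $\sigma$ have total weight $w(\sigma)$, and all runs together have weight
$$\sum_\sigma\big(w(\sigma)-w(\sigma-z)\big)^+\le m_z/\Gamma.\tag{2}$$

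A run $\sigma,\dots,\sigma+(k-1)z$ occupies the interval $[\sigma,\sigma+kz)\cap I$. The runs that occupy a time $t\in I$ have total weight $c_z(t-\tau)/\Gamma$. This is at most $1$ by Lemma 2(iii) and (3) below.

Process the runs in order of their left endpoints. Give each a subset of $[0,1]$ whose measure is its weight, disjoint from the subsets of the earlier runs that overlap it. There is room, because all those runs occupy its left endpoint. One uniform point of $[0,1]$ now selects disjoint runs, each with probability equal to its weight.

Assign the track $\sigma+z\mathbb Z$ to the interval of each selected run, and the background to the remaining intervals. The plan after $\tau$ is first consulted when the probe has ended, so it uses only available feedback.

---

**Algorithm 1** Survey and bet for time associative bandits with side observations

**Input:** The periods $X$, the feedback graph, $T$ and $W$.

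**Initialization:** Let $p$ be uniform on $X$.

For each complete block:

1. **Plan selection:** Choose the survey or the bet with a fair coin.
2. **Play:** Follow the plan. After each round $i$ of the block, with loss $Y_i$, *abandon* the current plan with probability $\kappa Y_i/(1+\kappa Y_i)$. In that case follow a fresh random periodic track for the rest of the block, subject to the same rule.
3. **Estimation:** Let $\Pi=\prod_i(1+\kappa Y_i)$, over the rounds of the block. If the survey was chosen and never abandoned, set $Z(x)=\eta\,\Pi\,(\hat L(x)-\langle p,\hat L\rangle)$. Otherwise set $Z=0$.
4. **Update:** With $D=\sum_xp(x)/(1+Z(x))$, set
$$p(x)\leftarrow\Big(1-\frac1T\Big)\frac{p(x)}{D\,(1+Z(x))}+\frac1{KT}.$$

Play arbitrarily in the last incomplete block.

---

The regret bound rests on six lemmas. In Lemmas 2 to 6, we fix a block and condition on the history at its first reset.

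**Lemma 1** (Alon et al. 2015, Lemma 5). *Let $q$ be a distribution on the $K$ vertices of a directed graph with all self-loops and independence number $\alpha$. If $q\ge\epsilon$ for some $\epsilon\in(0,1/2)$, then*
$$A:=\sum_x\frac{q(x)}{\sum_{y\to x}q(y)}\le4\alpha\log\frac{4K}{\alpha\epsilon}.$$

**Lemma 2.** *Give each round of the survey track an independent type, drawn from $F$ at its starting time.*

*(i) Rounds of period $x$ start with intensity $(p(x)/x)\,d\tau$. Samples of period $y$ start with intensity $\rho q(y)\,d\tau$.*

*(ii) Let $\varphi,\varphi'$ be bounded functions of the start, period and type of a sample, vanishing for starts outside $I$. Let a bar denote averaging over the type. Summing over pairs of samples with $e$ before $e'$,*
$$\mathbb E\sum_{e<e'}\varphi(e)\varphi'(e')=\rho^2\int\sum_{y,v,y'}q(y)G(v)q(y')\,\bar\varphi(\tau,y)\,\bar\varphi'(\tau+y+v,y')\,d\tau .$$

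*(iii) $c_x(t)\le2RH$ for all $x\in X$ and all $t$.*

**Lemma 3.** $\sum_xp(x)\,m_x=O(Rd\log^4T)$.

The proofs of Lemmas 2 and 3 are in the Appendix. Lemma 3 is the reason for the heavy-tailed burst lengths. It says that shifting $\nu$ by a typical period changes only a small amount of mass, however long the block is.

Since $q\ge1/(KRT)$, Lemmas 1 and 3 allow us to fix $C_0$ so that
$$\max\Big\{HA,\ 2RH,\ \sum_xp(x)m_x\Big\}\le\Gamma.\tag{3}$$

For $t\in[s,s+W]$, put $J_t=I^\circ\cap[s,t)$ and $g^t_x=(r_x-\bar r)\,\mathbb I_{J_t}$. Define the correlation term
$$\Psi(t)=\sum_xp(x)\int g_x^t(\tau)\sum_v\nu(v)\,g_x^t(\tau+v)\,d\tau .$$
The next two lemmas concern plans that are played without abandonment. The term $\Psi$ is a cost in the first and a gain in the second.

**Lemma 4.** *The survey satisfies $\mathbb E\hat L=L$ and $0\le\langle p,\hat L\rangle\le W\Gamma$. Moreover, $\Psi(t)\ge-W'\Gamma$ for every $t$, and*
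$$V:=\mathbb E\sum_xp(x)\big(\hat L(x)-\langle p,\hat L\rangle\big)^2\le4\Psi(s+W)+4W'\Gamma .$$

*Proof.* All samples starting in the core are played. For a fixed start $\tau$, the average of $\psi_x$ over $y\sim q$ and $\theta\sim F_\tau$ is $r_x(\tau)/\rho$. Lemma 2(i) gives $\mathbb E\hat L=L$. Since $p(x)/x=H\rho q(x)$, each sample has $\langle p,\psi\rangle\le HA$. This gives the second claim.

Write $\tau_e$ for the start of sample $e$. By Lemma 2(i) and (ii),
$$0\le\sum_xp(x)\,\mathbb E\Big(\sum_e\frac{g_x^t(\tau_e)}\rho\Big)^2=\frac1\rho\int\sum_xp(x)(g_x^t)^2+2\Psi(t)\le W'H+2\Psi(t).\tag{4}$$
Here we used $\sum_xp(x)(r_x-\bar r)^2\le\sum_xp(x)r_x^2\le H\rho$. The lower bound on $\Psi(t)$ follows.

For a sample in the core, write
$$\psi_x(e)-\langle p,\psi(e)\rangle=g^{s+W}_x(\tau_e)/\rho+\xi_x(e).$$
At each fixed start, $\xi_x$ has mean zero over the period and type, and
$$\sum_xp(x)\,\mathbb E\xi_x^2\le\sum_xp(x)\,\mathbb E\psi_x^2\le\sum_x\frac{p(x)}{\rho^2x^2Q(x)}\le\frac{HA}\rho .$$
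By Lemma 2(ii), the cross terms of $(\sum_e\xi_x(e))^2$ have mean zero. Hence $\sum_xp(x)\,\mathbb E(\sum_e\xi_x(e))^2\le W'HA$. Combining this with (3), (4) and $(a+b)^2\le2a^2+2b^2$ gives the bound on $V$. ∎

**Lemma 5.** *For every $t\in[s,s+W]$, the expected loss of the bet in rounds starting in $[s,t)$ is at most*
$$\int_s^t\bar r-\frac{\Psi(t)}{\Gamma W'}+O(R).$$

*Proof.* By (1), (2) and (3), the expected number of selected runs is at most $2$. Steering and the probe interval therefore cost $O(R)$.

The background is independent of $\tau$, $z$ and the selected runs. Each selected run adds its own loss and removes the background loss on its interval. If $\tau\ge t$, no run starts before $t$. The expected loss is thus at most
$$\int_s^t\bar r+\frac1{\Gamma W'}\int_{J_t}\sum_z\mathbb P(z\mid\tau)\,B(\tau,z)\,d\tau+O(R),\tag{5}$$
where
$$B(\tau,z)=\sum_{v<t-\tau}\nu(v)\,r_z(\tau+v)-\int_\tau^tc_z(\sigma-\tau)\,\bar r(\sigma)\,d\sigma .$$

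Let $\bar c=\sum_yp(y)c_y$, and split $B=B_1+B_2+B_3$ with
$$B_1=\sum_v\nu(v)\,g_z^t(\tau+v),\qquad B_2=\int_\tau^t(\bar c-c_z)(\sigma-\tau)\,\bar r(\sigma)\,d\sigma,$$
$$B_3=\sum_{v<t-\tau}\nu(v)\,\bar r(\tau+v)-\int_\tau^t\bar c(\sigma-\tau)\,\bar r(\sigma)\,d\sigma .$$

**The term $B_1$:** For $\tau\in J_t$, equation (1) reads $\mathbb P(z\mid\tau)=p(z)(1-g_z^t(\tau))$. Since $\sum_zp(z)g_z^t\equiv0$, the contribution of $B_1$ to (5) is exactly $-\Psi(t)/(\Gamma W')$.

**The term $B_2$:** The step function $c_z$ vanishes on $(-\infty,0]$ and jumps by $(\nu(v)-\nu(v-z))/z$ at $v$. Its variation on $(-\infty,W]$ is therefore at most $m_z$. Shifting it to the right by at most $R$ changes it by at most $Rm_z$ in $L^1[0,W]$.

The average of $c_z$ over shifts in $[0,y]$ equals the average of $c_y$ over shifts in $[0,z]$. Indeed, both are the convolution of $\nu$ with the uniform densities on these two intervals. It follows that
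$$\|c_z-c_y\|_{L^1[0,W]}\le R(m_z+m_y).$$
By (1) and (3), $\sum_z\mathbb P(z\mid\tau)|B_2|\le4R\Gamma$. The contribution to (5) is at most $4R$.

**The term $B_3$:** This term does not depend on $z$. With $a=\sigma-s-3R$, Fubini's theorem gives
$$\int_{J_t}B_3\,d\tau=\int_{J_t}\bar r(\sigma)\Big(\nu([0,a])-\int_0^a\bar c\Big)\,d\sigma .$$
For every $y\in X$,
$$\int_0^ac_y\ge\nu([0,a-y])=\nu([0,a])-y\,c_y(a).$$
The bracket is thus at most $R\Gamma$, and the contribution to (5) is at most $R$. ∎

Abandonment converts these bounds on the mean into a bound on an exponential moment.

**Lemma 6.** *Under Algorithm 1,*
$$\mathbb E\,\Pi\le\exp\Big(\kappa\Big[\int_I\bar r-\frac V{16\Gamma W}+O(R)\Big]\Big).$$

*Proof.* Suppose a fresh random periodic track is drawn at a reset at time $\sigma$. Let $P(\sigma)$ be the expected product of the factors $1+\kappa Y_i$ from then until the end of the block. Set $P(\sigma)=1$ for $\sigma\ge s+W$.

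Couple any plan with its execution without abandonment, which has losses $Y_i$ and reset times $\tau_i$. Given this execution, the first abandonment follows round $i$ with probability
$$\frac{\kappa Y_i}{\prod_{j\le i}(1+\kappa Y_j)}.$$
There is no abandonment with probability $1/\prod_j(1+\kappa Y_j)$. In each case the denominator cancels the product accumulated so far. The expected product for the plan therefore equals
$$1+\kappa\,\mathbb E\sum_iY_i\,P(\tau_{i+1}),\tag{6}$$
where the expectation is over the execution *without* abandonment.

Let $u_0=1/(1-4\kappa)$ and $U(\sigma)=u_0\exp(\kappa\int_\sigma^{s+W}\bar r)$, extended by $u_0$ after the block. Then $U$ is nonincreasing, $u_0\le U\le2u_0$, and
$$\kappa\int_\sigma^{s+W}\bar rU=U(\sigma)-u_0 .$$
We claim that $P\le U$. Rounds last at least one unit, so we may use backward induction over unit intervals. Apply (6) to a random periodic track, which needs at most two steering rounds. Using $P(\tau_{i+1})\le U(\tau_{i+1})\le U(\tau_i)$, we get
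$$P(\sigma)\le1+4\kappa u_0+\kappa\int_\sigma^{s+W}\bar rU=U(\sigma).$$

Now consider the initial plan, averaged over the fair coin. Let $\Phi(t)$ be its expected loss on $[s,t)$ without abandonment, and put $\gamma=V/(8\Gamma W)$. By Lemma 2(i), the survey loses at most $\int_s^t\bar r+2$ in expectation. Together with Lemmas 4 and 5, this gives an absolute constant $C$ such that
$$\Phi(t)\le\int_s^t\bar r+CR\quad\text{for all }t,\qquad\Phi(s+W)\le\int_I\bar r+CR-\gamma .$$
Integration by parts yields
$$\int_IU\,d\Phi=u_0\Phi(s+W)+\kappa\int_I\bar rU\Phi\le\int_I\bar rU+CR\,U(s)-u_0\gamma .$$
By (6), and since $u_0\ge\max\{1,U(s)/2\}$,
$$\mathbb E\,\Pi\le1+\kappa\int_IU\,d\Phi\le U(s)\big(1+\kappa CR-\kappa\gamma/2\big).$$
The lemma follows because $u_0\le e^{8\kappa}$. ∎

We can now bound the regret of Algorithm 1.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\zeta=S\log(KT/\delta)$. Run Algorithm 1 with $W=\lceil\sqrt{RT/(\Gamma\zeta)}\,\rceil$, and play arbitrarily if $W<6R$. Against every dynamic attack, with probability at least $1-\delta$,*
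$$\mathrm{Reg}_S=O\Big(\sqrt{R\,\Gamma\,S\,T\log(KT/\delta)}\Big).$$
*For fixed $R$, this is $\tilde O(\sqrt{\alpha ST})$ when $d=1$, and $\tilde O(\sqrt{KST})$ for any $K$ real periods.*

*Proof.* If $W<6R$, then $T\le6\sqrt{R\Gamma\zeta T}$ and there is nothing to prove. Otherwise, index the $n=\lfloor T/W\rfloor$ complete blocks by $j$. Let $\mathbb E_j$ denote expectation given the history at the first reset of block $j$.

Fix a benchmark $x^*(\cdot)$ whose loss $L^*$ is within $1$ of the infimum. Let $x_j^*$ be its value at the start of block $j$. Then
$$Y-L^*=\Big[Y-\sum_j\langle p_j,L_j\rangle\Big]+\sum_j\big[\langle p_j,L_j\rangle-L_j(x_j^*)\big]+\Big[\sum_jL_j(x_j^*)-L^*\Big].\tag{7}$$

We will use the following fact three times. If $N_j>0$ is integrable and determined by the end of block $j$, then $\prod_jN_j/\mathbb E_jN_j$ has mean one. By Markov's inequality, with probability at least $1-\delta/3$,
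$$\sum_j\log N_j\le\sum_j\log\mathbb E_jN_j+\log(3/\delta).\tag{8}$$

**First term in (7):** Apply (8) to $\Pi_j$, and use Lemma 6 and $\log(1+\kappa Y_i)\ge\kappa Y_i-\kappa^2$. In each block, $\int_I\bar r\le\langle p,L\rangle+3R$. The incomplete block costs at most $W$. The first term is therefore at most
$$-\sum_j\frac{V_j}{16\Gamma W}+O\Big(\frac{RT}W+W\log\frac3\delta\Big).\tag{9}$$

**Second term in (7):** Given its execution without abandonment, a survey is completed with probability $1/\Pi$, and $\Pi\le e^{\kappa W}<2$. Lemma 4 then gives
$$\mathbb E_jZ_j(x)=\frac\eta2\big(L_j(x)-\langle p_j,L_j\rangle\big),\qquad\mathbb E_j\langle p_j,Z_j^2\rangle\le\eta^2V_j,$$
and $Z_j\ge-2\eta W\Gamma>-1/2$. In particular, the update is well defined.

We have $\langle p_j,Z_j\rangle=0$, and $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$. Hence $\mathbb E_jD_j\le1+2\eta^2V_j$.

Now follow the weight of $x_j^*$. It starts at $1/K$, and it is at least $1/(KT)$ after each of the at most $S-1$ changes of $x_j^*$. Since weights never exceed one,
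$$1\ge(KT)^{-S}\Big(1-\frac1T\Big)^n\prod_j\frac1{D_j\,(1+Z_j(x_j^*))}.$$
Take logarithms, note that $(1-1/T)^n\ge1/4$, and apply (8) to $D_j$ and to $1+Z_j(x_j^*)$. This gives
$$\frac\eta2\sum_j\big[\langle p_j,L_j\rangle-L_j(x_j^*)\big]\le2\eta^2\sum_jV_j+O(\zeta).$$
As $4\eta=1/(16\Gamma W)$, the second term is at most
$$\sum_j\frac{V_j}{16\Gamma W}+O(\Gamma W\zeta).\tag{10}$$

**Third term in (7):** The benchmark changes inside at most $S-1$ blocks, so this term is at most $SW$.

The variance terms in (9) and (10) cancel. With probability at least $1-\delta$, the regret is $O(RT/W+\Gamma W\zeta)$. The choice of $W$ completes the proof. ∎

**Remark 1.** We never show that the estimates are accurate. The proof only shows that, whenever their variance is large, the bets gain enough to pay for it.

**Remark 2.** The high-probability statement has content even for $K=1$. The realized loss of periodic defense can exceed its mean by $\Omega(T)$ with constant probability, because one unlucky phase lasts forever. Algorithm 1 exceeds that mean by only $\tilde O(\sqrt T)$.

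### Continuous Defense Periods

Let $X=[1,R]$. Monotonicity of the loss replaces the Lipschitz condition used in earlier work, provided that we round periods down.

---

**Algorithm 2** Survey and bet with continuous periods

**Input:** The interval $[1,R]$, the horizon $T$ and an integer $M\le T$.

Run Algorithm 1, tuned as in Theorem 1, on the multiples of $1/M$ in $[1,R]$.

---

**Theorem 2.** *Suppose that $l(x,\theta)$ is nondecreasing in $x$. Against every dynamic attack, Algorithm 2 has the following guarantees with probability at least $1-\delta$.*

*(a) If each period reveals the loss of all shorter periods, as with free attacks, then $M=T$ gives*
$$\mathrm{Reg}_S=O\big(R\sqrt{ST}\,\log^2T\sqrt{\log(T/\delta)}\big).$$

*(b) If the defender sees only its own loss, as with costly attacks, then $M=\lceil(T/S)^{1/3}\rceil$ gives*
$$\mathrm{Reg}_S=O\big(R\,S^{1/3}T^{2/3}\log^2T\sqrt{\log(T/\delta)}\big).$$

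*Proof.* Let $x'$ be $x$ rounded down to the grid. Then
$$r_{x'}(\tau)\le\ell(\tau,x)/x'\le r_x(\tau)+1/M .$$
Restricting the benchmark to the grid therefore costs at most $T/M$. Apply Theorem 1 with $d=1$ and $K\le RM\le T^2$. In case (a) we have $\alpha=1$, and in case (b) we have $\alpha\le RM$. ∎

### Lower Bounds

The next theorem shows that, up to logarithmic factors, dynamic attacks are no harder than i.i.d. attacks. Its proof adapts standard constructions (Mannor and Shamir 2011; Kleinberg and Leighton 2003).

**Theorem 3.** *Let $T$ be sufficiently large. In each case below, every policy has an instance with constant $F_\tau$ on which the stated bound holds.*

*(a) For any finite $X$ and any feedback graph with $\alpha\ge2$, $\ \mathbb E\,\mathrm{Reg}_1=\Omega(\sqrt{\alpha T}/R^2)$.*

*(b) For free attacks with binary loss and $X=[1,R]=[1,2]$, $\ \mathbb E\,\mathrm{Reg}_1=\Omega(\sqrt T)$.*

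*(c) For costly attacks with binary loss and $X=[1,R]=[1,2]$, $\ \mathbb E\,\mathrm{Reg}_1=\Omega(T^{2/3})$.*

The benchmark cannot be strengthened by prescribing its phase.

**Theorem 4.** *Let $R=2$, and let $T$ be even and sufficiently large.*

*(a) With general losses and no side observations, every policy has worst-case expected regret $\Omega(T^{2/3}/\log T)$ against the better of the schedules $0,2,4,\dots$ and $1,3,5,\dots$.*

*(b) With free attacks, every policy has worst-case expected regret $\Omega(T)$ against the best schedule $0,x,2x,\dots$ with $x\in[1,2]$.*

Both proofs are in the Appendix.

## Appendix

### Proof of Lemma 2

We use two standard facts.

- **The Mecke equation** (Last and Penrose 2017, Chapter 4). A Poisson process $\omega$ with intensity $\lambda$ satisfies $\mathbb E\sum_{b\in\omega}h(b,\omega)=\int\mathbb E\,h(b,\omega\cup\{b\})\,\lambda(db)$ for $h\ge0$.
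- **Point stationarity** (Baccelli and Brémaud 2003, Chapter 1). The Palm measure of a simple stationary marked point process on $\mathbb R$ with finite positive intensity is invariant under moving the origin to the next point.

Almost surely, the marks of the burst process have distinct, locally finite positions. By the Mecke equation, their unnormalized Palm measure is
$$\mathsf P=\sum_{x,k}\sum_{i=0}^{k-1}\frac{p(x)}{Hk^2x}\ \mathrm{Law}\big(\omega\cup\{(-i,k,x)\}\big).$$
Let $x_n(\omega)$, $n\in\mathbb Z$, be the successive marks, with $x_0$ at the origin. Let $\vartheta$ be the shift to the next mark. Define $s_0=0$ and $s_{n+1}-s_n=x_n$.

The survey draws $(\omega,v)$ from the probability measure $\mathsf P(d\omega)\,\mathbb I(0\le v<x_0)\,dv$. It starts round $n$ at $\tau_n=s-v+s_n(\omega)$. We claim that, for $h\ge0$,
$$\mathbb E\sum_nh(\tau_n,\vartheta^n\omega)=\int_{\mathbb R}\int h(\tau,\omega)\,\mathsf P(d\omega)\,d\tau.\tag{11}$$
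To see this, substitute $\omega'=\vartheta^n\omega$ in the $n$-th term, which preserves $\mathsf P$. As $v$ varies, $\tau_n$ ranges over $(s-s_{1-n}(\omega'),\,s-s_{-n}(\omega')]$. These intervals partition $\mathbb R$, which proves (11).

Under $\mathsf P$, the event $x_0=x$ has mass $p(x)/x$. The event that the mark at the origin is a sample of period $y$ has mass $\rho q(y)$. This proves (i).

On the latter event, the other bursts form the original Poisson process. By the Mecke equation, a later sample has auxiliary position $u>0$ and period $y'$ with intensity $\rho q(y')\,du$. The marks strictly between the two samples then have a sum $v\sim\mu_u$, and the later sample starts $y+v$ after the earlier one. Substituting in (11) and averaging over the independent types proves (ii).

In particular, given a sample at calendar time $0$, the expected number of later samples that start in a set $J$ is $\rho\,\nu(J)$. Starts are at least one unit apart. Hence $\rho\,\nu((t-x,t])\le\lceil x\rceil\le2x$, which proves (iii). ∎

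### Proof of Lemma 3

Write $\mathbf e_v$ for the unit mass at $v$, $\|\cdot\|$ for the $\ell^1$ norm, and $\mathrm{Ent}$ for Shannon entropy.

**An entropy inequality:** Let $\pi$ be a compound Poisson law whose jump measure $\Lambda$ has finite support in $(0,\infty)$. We claim that
$$\sum_v\Lambda(v)\,\|\pi-\mathbf e_v*\pi\|^2\le2\,\mathrm{Ent}(\pi).\tag{12}$$

Write a variable with law $\pi$ as $\xi_1+\dots+\xi_N$, with i.i.d. terms of jump measure $\Lambda/N$. Let $\pi_N$ be the law of $\xi_2+\dots+\xi_N$. Since the terms are independent, the mutual information between the sum and $\xi_1$ is at most $\mathrm{Ent}(\pi)/N$. By Pinsker's inequality, this information satisfies
$$\sum_v\mathbb P(\xi_1=v)\,\mathrm{KL}(\mathbf e_v*\pi_N\,\|\,\pi)\ge\frac{e^{-\|\Lambda\|/N}}{2N}\sum_v\Lambda(v)\,\|\mathbf e_v*\pi_N-\pi\|^2 .$$
Multiply by $N$ and let $N\to\infty$. Since $\|\pi_N-\pi\|\le2\|\Lambda\|/N$, we obtain (12).

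**Two factors of $\mu_u$:** Let $u^*=2W/\rho\le2TRH$. Fix $u\in[1,u^*]$ and put $n=\min\{T,\lceil u/2\rceil\}$. Bursts of length at most $n$ that begin in $(0,u/2)$ have all their marks in $(0,u)$. Splitting $(0,u/2)$ into halves gives $\mu_u=\pi*\pi*\mu'$, where $\mu'$ is a probability measure and $\pi$ has jump measure
$$\Lambda=\frac u4\sum_{k\le n}\sum_x\frac{p(x)}{Hk^2x}\,\mathbf e_{kx}.$$

The mean of $\pi$ is at most $u/4$. A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)$. On a grid, apply this to $M$ times the sum. Otherwise, apply it to the number of marks of each of the $K$ periods. In both cases,
$$\mathrm{Ent}(\pi)\le h^*:=d\big(1+\log(1+Tu^*)\big)=O(d\log T).$$
With $\epsilon_k(x)=\|\pi-\mathbf e_{kx}*\pi\|$, inequality (12) gives
$$\sum_xp(x)\sum_{k\le n}\frac{\epsilon_k(x)^2}{k^2}\le\frac{8RHh^*}u.\tag{13}$$

**A square root of the shift:** Used directly, (13) bounds a typical $\epsilon_1(x)$ by about $u^{-1/2}$. We gain a full factor $1/u$ by applying half of the difference operator to each copy of $\pi$.

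Let $\beta_k=\binom{2k}k4^{-k}/(2k-1)$. The binomial series gives
$$\sqrt{1-z}=\sum_{k\ge1}\beta_k(1-z^k),\qquad\beta_k\le k^{-3/2},\qquad\sum_{k>n}\beta_k=\binom{2n}n4^{-n}\le n^{-1/2}.$$
The signed measure $E_x=\sum_k\beta_k(\mathbf e_0-\mathbf e_{kx})$ therefore satisfies $E_x*E_x=\mathbf e_0-\mathbf e_x$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|\mu_u-\mathbf e_x*\mu_u\|&\le\|E_x*\pi\|^2\le\Big(\sum_{k\le n}k^{-3/2}\epsilon_k(x)+\frac2{\sqrt n}\Big)^2\\&\le2H\sum_{k\le n}\frac{\epsilon_k(x)^2}{k^2}+\frac8n .\end{aligned}$$
Averaging over $x$ and using (13),
$$\sum_xp(x)\,\|\mu_u-\mathbf e_x*\mu_u\|\le\frac{16RH^2h^*+16}u+\frac8T.\tag{14}$$

**Integration over $u$:** Since $q$ is a probability measure on the positive numbers,
$$m_x\le\int_0^\infty\sum_{v\le W}|\mu_u(v)-\mu_u(v-x)|\,du .$$
The range $u<1$ contributes at most $2$. By (14), the range $[1,u^*]$ contributes $O(RH^2h^*\log T)$ on average over $x\sim p$.

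For $u>u^*$, the integrand is at most $2\mu_u([0,W])$. The sum of the marks in $(0,u)$ is at least the number of samples there, which is Poisson with mean $\rho u$. A Chernoff bound gives $\mu_u([0,W])\le e^{W-\rho u/2}$. This range therefore contributes at most $4/\rho\le4RH$.

The three contributions add up to $O(Rd\log^4T)$. ∎

### Proof of Theorem 3

For a stationary instance, let $\lambda^*=\min_{x\in X}\ell(x)/x$ and $\Delta(x)=\ell(x)-\lambda^*x$. In all the instances below, $\Delta\ge0$ on $[1,R]$. The first $n=\lfloor T/R\rfloor$ rounds start before $T$, and the periods played sum to at least $T$. Hence
$$\mathbb E\,\mathrm{Reg}_1\ge\mathbb E\sum_{t\le n}\Delta(x_t).$$

Let $\mathbb P_j$ be the law of the defender's observations and actions in the first $n$ rounds of instance $j$. Suppose that instances $0,1,\dots,k$, with $k\ge2$, satisfy two conditions:

- There are disjoint sets $J_1,\dots,J_k$ such that $\Delta\ge g$ outside $J_j$ in instance $j$.
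- $\frac1k\sum_{j\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le1/8$.

By Pinsker's inequality, the expected number of plays in $J_j$ under $\mathbb P_j$, averaged over $j$, is at most $n/k+n/4$. Some instance therefore has expected regret at least $gn/4$.

We use the bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$, and we omit the constant normalization $1+c_d$.

**(a)** Take an independent set $\{y_1,\dots,y_\alpha\}$, and let $\epsilon=\sqrt{\alpha/(128Rn)}$. In instance $j$, the periods $y_i$ have independent Bernoulli losses with means $y_i/(2R)-\epsilon\,\mathbb I(i=j)$. Every other period has loss $1$. For large $T$ we have $\epsilon\le1/(4R)$ and $n\ge\alpha^3$.

If other periods are played at least $n/\alpha$ times in expectation in instance $0$, its regret is at least $n/(2\alpha)\ge\sqrt{\alpha n}/2$.

Otherwise, note that the loss of $y_j$ is seen only by playing $y_j$ or a period outside the independent set. Each such observation contributes at most $8R\epsilon^2$ to the divergence. The average divergence is thus at most $16R\epsilon^2n/\alpha=1/8$. Take $J_j=\{y_j\}$ and $g=\epsilon/R$.

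**(b)** Let $c_d=1/2$, $a\in\{1,\infty\}$ and $\epsilon=1/(7\sqrt n)$. In instances $0,1,2$, let $\mathbb P(a=1)$ be $1/2$, $1/2+\epsilon$ and $1/2-\epsilon$. The divergences are at most $6n\epsilon^2\le1/8$. Take $J_1=\{1\}$, $J_2=(1,2]$ and $g=\epsilon/2$.

**(c)** Let $c_d=1/4$ and $a=0$. Put $k=\lceil3n^{1/3}\rceil$, $\epsilon=1/(2k)$ and $z_i=1+i/k$. In instance $0$, the threshold $x_0$ has mass $1/4$ at $0$, mass $\epsilon$ at each of $z_0,\dots,z_{k-1}$, and mass $1/4$ at $2$. Then $\ell(x)\ge x/2$, with equality at every $z_i$.

Instance $j$ moves the atom at $z_{j-1}$ to $z_j$. This lowers the attack probability by $\epsilon$ on $J_j=(z_{j-1},z_j]$ and changes nothing elsewhere. We may take $g=\epsilon/2$. All attack probabilities lie in $[1/4,3/4]$, so the average divergence is at most $6\epsilon^2n/k\le1/8$. The regret is $\Omega(n/k)=\Omega(T^{2/3})$. ∎

### Proof of Theorem 4

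**(a)** Dekel et al. (2014, Theorem 2) consider the two-armed bandit with unit switching costs. For $n\ge6$, they give a random sequence of losses $h_j(i)\in[0,1]$ against which every player has expected regret at least $n^{2/3}/(100\log_2n)$.

Let $T=2n$. Call a round *regular* if it has period $2$ and starts at an integer $2j+i$, with $0\le j<n$ and $i\in\{0,1\}$. Give such a round the loss $h_j(i)/2$, and give every other round the loss $1$. The two schedules then lose $\frac12\sum_jh_j(0)$ and $\frac12\sum_jh_j(1)$.

A defender defines a bandit player. In step $j$, the player pulls arm $i$ if a regular round starts at $2j+i$. This happens for at most one $i$. If it happens for neither, the player repeats its previous arm, starting from an arbitrary one.

Let $N$ be the number of irregular rounds. Each window $[2j,2j+2)$ contains a reset, so at most $N$ steps lack a regular round. Consecutive regular rounds have the same parity unless an irregular round lies between them. There are therefore at most $N+2$ switches, counting the first pull. The player's total cost is at most
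$$2(Y-N)+N+(N+2)=2Y+2 .$$
The defender's regret is thus at least half the player's regret, minus one.

**(b)** Take binary loss with $c_d=1/2$, and draw $x^*$ uniformly from $[1,2]$. Let $a=\infty$ at multiples of $x^*$, and $a=0$ at all other times. The schedule $0,x^*,2x^*,\dots$ loses at most $T/2$.

Consider also the environment in which $a=\infty$ only at time $0$. There the defender's finitely many reset times are independent of $x^*$, so almost surely none is a positive multiple of $x^*$. The play is therefore almost surely the same in the two environments. It has at least $T/2$ rounds, and all but the first lose $3/2$. The regret is at least $T/4-1$ before normalization. ∎
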